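# Implementable Cooperative Games: A Characterization and the Asymptotically Optimal Number of Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal-form game implements a partition function form game with transferable utility if, under every partition of the players, non-cooperative play between the coalitions pays each coalition its worth. Chan (2024) constructed implementations under superadditivity assumptions, using $2^{n-1}$ strategies for each of $n$ players. This paper proves that a game is implementable under Nash equilibrium if and only if it is cohesive, meaning that no partition has a larger total worth than the grand coalition. The same holds under rationalizability, correlated equilibrium and trembling hand perfect equilibrium, and $2n$ strategies per player always suffice. Under each of these concepts, the least number of strategies per player that suffices for all cohesive games is $(1+o(1))\,n/(e\ln n)$ as $n\to\infty$. The role of superadditivity is then discussed.

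## 1. Introduction

A partition function (Thrall and Lucas, 1963) records what each coalition earns under each division of the players into coalitions. In applications these numbers are rarely primitive. One starts from a normal-form game, lets each coalition act as a single player maximizing the sum of its members' payoffs, and solves the resulting game. This paper concerns the inverse question: which partition functions arise in this way, and how large must the underlying game be?

The question goes back to von Neumann and Morgenstern (1944), who recovered superadditive characteristic functions as the maximin values of a game in which each player names a coalition. Later work replaced maximin behavior with equilibrium between coalitions (Ichiishi, 1981; Zhao, 1992; Chander and Tulkens, 1997; Ray and Vohra, 1997). That literature mostly takes the normal-form game as given.

The closest work is Chan (2024), whose framework we adopt. Chan implements strictly superadditive partition functions under Nash equilibrium and rationalizability. He also implements weakly superadditive characteristic functions under Nash equilibrium, and weakly superadditive partition functions under trembling hand perfection. In his construction every coalition has a dominant strategy, and every player has $2^{n-1}$ strategies.[^1]

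We replace these sufficient conditions with one that is necessary and sufficient. A game is implementable exactly when it is *cohesive*, that is, when the grand coalition is efficient (Theorem 1). Equilibrium play imposes no other restriction on the gains from mergers or on externalities. A single game with $2n$ strategies per player serves for Nash equilibrium, trembling hand perfection, correlated equilibrium and rationalizability.

We then determine the asymptotic size of implementations. Almost every cohesive game, and almost every superadditive one, needs at least $(1-o(1))\,n/(e\ln n)$ strategies for some player (Theorem 2). Conversely, every cohesive game can be implemented with $(1+o(1))\,n/(e\ln n)$ strategies per player (Theorem 3).

Dominant strategies cannot go beyond superadditive games (Proposition 1), so our constructions use iterated dominance. Each coalition is first led to appoint exactly one leader, and its other members are then led to identify that leader. The difficulty is that these incentives must be powerful, must vanish at the solution, and must never create a surplus that the grand coalition could collect.

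Several ingredients are borrowed. Splitting payoffs into a large incentive term and a bounded term carrying the worths follows Chan (2024). Iterated dominance with incentives of different magnitudes is in the spirit of Abreu and Matsushima (1992), and rewarded challenges are in the spirit of Moore and Repullo (1988). Xu, Ling and Fang (2024) and Xu, Feng and Fang (2024) design sequences of games from which an observer learns a hidden partition, and they obtain lower bounds by counting partitions. Their problem does not prescribe the payoffs, and it allows many games where ours allows one.

[^1]: Chan defines superadditivity through mergers of two coalitions, but his proof applies the inequality to mergers of any number. With externalities the two conditions differ (Hafalir, 2007). Example 1 shows that his results on partition functions require the stronger reading. Under that reading, all four of his theorems are special cases of Theorem 1.

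## 2. Preliminaries

### 2.1 Non-Cooperative Games

Let $N=\{1,\dots,n\}$ with $n\ge 2$. Let $\Pi(N)$ be the set of partitions of $N$, and let $[S]$ be the partition of $S$ into singletons. A game $\Gamma=(N,(X_i),(u_i))$ has finite strategy sets. We write $X_S=\times_{i\in S}X_i$, $X=X_N$ and $u_S=\sum_{i\in S}u_i$, and we sum other payoff vectors over coalitions in the same way. For $\pi\in\Pi(N)$, the *composite game* $\Gamma_\pi$ has the coalitions $S\in\pi$ as its players, with strategy sets $X_S$ and payoffs $u_S$.

**Definition 1: Dominance Solvability**

Given sets of remaining strategies in $\Gamma_\pi$, a strategy $y_S$ is *dominated* if some $y'_S\in X_S$ is strictly better for $S$ against every remaining profile of the other coalitions. The game is *dominance solvable with solution $x$* if some sequence of deletions of dominated strategies leaves only $x$.

Throughout, a *solution concept* is one of the following: pure Nash equilibrium, mixed Nash equilibrium, trembling hand perfect equilibrium, correlated equilibrium, or rationalizability. Each has two standard properties.

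- **(S1)** In a one-player game, solutions exist and use only optimal strategies.
- **(S2)** In a dominance solvable game, the surviving profile is the only solution.

For (S2), induction shows that no deleted strategy is rationalizable or is used in a correlated equilibrium. The survivor is therefore the unique Nash equilibrium, and hence is also perfect.

### 2.2 Cooperative Games

A *partition function form game* $(N,v)$ assigns a real worth $v(S,\pi)$ to every *embedded coalition*, that is, to every pair with $S\in\pi\in\Pi(N)$. We abbreviate $v(N,\{N\})$ to $v(N)$.

**Definition 2: Implementability (Chan, 2024)**

The game $\Gamma$ *implements* $(N,v)$ under a solution concept if, for every $\pi\in\Pi(N)$, the game $\Gamma_\pi$ has a solution and all of its solutions give each $S\in\pi$ the expected payoff $v(S,\pi)$.

**Definition 3: Cohesiveness**

The game $(N,v)$ is *cohesive* if $\sum_{S\in\pi}v(S,\pi)\le v(N)$ for every $\pi\in\Pi(N)$.

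The term is used for characteristic functions by Osborne and Rubinstein (1994). For comparison, call $v$ *fully superadditive* if
$$\sum_{T\in\mathcal P}v(T,\pi)\le v\big(S,\{S\}\cup(\pi\setminus\mathcal P)\big),\qquad S=\bigcup_{T\in\mathcal P}T,$$
whenever $\mathcal P\subseteq\pi$ and $|\mathcal P|\ge2$. Call it *pairwise superadditive* if this is required only for $|\mathcal P|=2$. The strict versions use strict inequalities. Taking $\mathcal P=\pi$ shows that fully superadditive games are cohesive.

The next definition separates the design of incentives from the worths.

**Definition 4: Revealing Systems**

A *revealing system* consists of finite sets $(X_i)_{i\in N}$, functions $w^0,\dots,w^d:X\to\mathbb R^N$ called *layers*, and distinct profiles $(x^\pi)_{\pi\in\Pi(N)}$ such that:

- **(R1)** $w^t_N(x)\le0$ for all $t$ and $x$.
- **(R2)** $w^t_S(x^\pi)=0$ for all $t$ and all $S\in\pi\in\Pi(N)$.
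- **(R3)** If $\pi\ne\{N\}$ and each $S\in\pi$ ranks profiles lexicographically by $(w^0_S,\dots,w^d_S)$, then the game between these coalitions is dominance solvable with solution $x^\pi$.

**Lemma 1:** *Given a revealing system and a cohesive game $(N,v)$, there is a game $\Gamma$ on the same strategy sets that implements $(N,v)$ under every solution concept. Moreover, $\Gamma_\pi$ is dominance solvable for every $\pi\neq\{N\}$.*

**Proof:** Set $g_i(x^\pi)=v(S,\pi)/|S|$ for $i\in S\in\pi$, and set $g_i(x)=(v(N)-1)/n$ at all other profiles. This is well defined because the $x^\pi$ are distinct. For $\theta>0$, let
$$u_i=\sum_{t=0}^{d}\theta^{\,d+1-t}w^t_i+g_i .$$
There are finitely many coalitions and pairs of profiles. So for large $\theta$, each $u_S$ preserves all strict lexicographic comparisons made by $S$. By (R3), $\Gamma_\pi$ is dominance solvable with solution $x^\pi$ for $\pi\ne\{N\}$. By (R2), $u_S(x^\pi)=v(S,\pi)$ for $S\in\pi$, and (S2) applies.

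By (R1) and cohesiveness, $u_N(x)\le g_N(x)\le v(N)$ for all $x$, with equality at $x^{\{N\}}$. By (S1), every solution of $\Gamma_{\{N\}}$ pays $v(N)$. ∎

## 3. Examples and the Construction of Implementations

### 3.1 Two Games with $|N|=3$

**Example 1 (Pairwise Superadditivity Is Not Sufficient):** Following Hafalir (2007), let each player have worth 4 in the finest partition. When a pair forms, let it have worth 9 and let the outsider have worth 1. Let $v(N)=11$.

This game is strictly pairwise superadditive, since $9>4+4$ and $11>9+1$. However, any implementation would have a profile with total payoff at least 12, and the grand coalition could choose that profile. So no implementation exists.

**Example 2 (Superadditivity Is Not Necessary):** Let every coalition in $\pi$ have worth $144/(|\pi|+1)^2$, as in symmetric linear Cournot competition. A merger of two firms lowers their joint profit from 18 to 16, which is the merger paradox of Salant, Switzer and Reynolds (1983). The total worths with three, two and one coalitions are 27, 32 and 36. The game is cohesive, so Theorem 1 gives it a finite implementation.

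### 3.2 Appointing Leaders

Both of our constructions begin in the same way. Fix integers $\rho$ and $\ell$ with $2\le\rho\le n$ and $\ell\ge\rho-1$. For each player $i$ and each $r\in\{1,\dots,n\}$, fix a *symbol* $c_i(r)$, to be read as the statement "there are $r$ leaders". We require:
$$\text{if } r\ne r',\ U\subseteq N \text{ and } |U|=r'-1\ge1,\text{ then } c_i(r)\ne c_i(r') \text{ for some } i\in U. \tag{1}$$
For example, $c_i(r)=r$ satisfies (1).

A strategy is a *pointer* in $\{1,\dots,\ell\}$, a *challenge*, or one of finitely many *claims*. Each claim bears a symbol, and each $c_i(r)$ is borne by some claim. Players who choose pointers are *followers*. Challengers and claimants are *leaders*, and $r(x)$ is the number of leaders at $x$.

A claimant $i$ is *correct* if its claim bears the symbol $c_i(r(x))$. A profile is *settled* if it has at least one leader and all leaders are correct claimants. A challenge *succeeds* if there is exactly one challenger and some claimant is incorrect.

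Set $w^0(x)=0$ at settled profiles. At other profiles, set $w^0_i=-1+\beta_i+\tau_i$, where
$$\beta_i(x)=\begin{cases}2\cdot5^{-r(x)}&\text{if $i$ is a correct claimant}\\ 5^{-r(x)}&\text{if $i$ is a challenger}\\0&\text{otherwise,}\end{cases}$$
$$\tau_i(x)=\begin{cases}n&\text{if a challenge succeeds and $i$ is the challenger}\\-2n&\text{if a challenge succeeds and $i$ is a claimant}\\0&\text{otherwise.}\end{cases}$$
Since $\beta_i<1$ and $\tau_N\le0$, the layer $w^0$ satisfies (R1).

**Lemma 2:** *Let $\pi\ne\{N\}$. Deletions based on $w^0$ alone can leave each $S\in\pi$ with exactly those strategies in which $S$ has a single leader $i$, and $i$ makes a claim bearing $c_i(|\pi|)$. All remaining profiles are then settled.*

**Proof:** Let $y_S$ have $p\ne1$ leaders. Let $y'_S$ have one challenger and no other leader. Fix a profile $y_{-S}$ of the outsiders with $p'$ leaders. We claim that
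$$w^0_S(y'_S,y_{-S})>w^0_S(y_S,y_{-S})\quad\text{if } p=0\text{ or }p'\ge1. \tag{2}$$
Under $y'_S$ the coalition has no claimant, so the left side is at least $-|S|+5^{-(p'+1)}$. There are three cases.

*The profile $(y_S,y_{-S})$ is settled.* The right side is 0. We have $p'\ge1$ even when $p=0$, since a settled profile has a leader. Apply (1) with $r=p+p'$, $r'=p'+1$ and $U$ the set of outside leaders. Some outside claimant is incorrect at $(y'_S,y_{-S})$, so the challenge succeeds. The left side then exceeds $n-|S|\ge0$.

*The profile is not settled and $p=0$.* The right side is $-|S|$.

*The profile is not settled and $p\ge2$.* If $S$ contains a successful challenger, then it also contains a claimant. Hence $\tau_S\le0$, and the right side is at most $-|S|+2p\,5^{-(p+p')}$. This is less than $-|S|+5^{-(p'+1)}$, because $2p<5^{p-1}$.

This proves (2). We now delete in four rounds.

1. By (2), delete all strategies with no leader.
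2. Since $\pi\ne\{N\}$, every coalition now faces $p'\ge1$. By (2), delete all strategies with two or more leaders. From here on there are exactly $r=|\pi|$ leaders.
3. An incorrect claim gives $S$ at most $-|S|$, while a challenge gives more. Delete the incorrect claims.
4. No challenge can now succeed, so a challenge gives $-|S|+5^{-r}$. A correct claim gives either $0$ or $-|S|+2\cdot5^{-r}$, and both are larger. Delete the challenges. ∎

### 3.3 Pointing to Leaders

We say that a follower $j$ with pointer $a$ *pays along* a list of leaders if $j$ loses 1 and the $a$-th leader on the list gains 1. If the list has fewer than $a$ entries, nobody gains.

Call player $j$ *early* at $x$ if fewer than $\rho$ leaders have an index below $j$. For $j=1,\dots,n$, define the layer $w^j$ as follows. If $j$ is an early follower, then $j$ pays along the increasing list of leaders with index below $j$. Otherwise $w^j=0$. These layers satisfy (R1).

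Given $\pi$, let $\mu_1<\dots<\mu_r$ be the smallest members of its coalitions. Put $j^*=\mu_\rho$ if $r\ge\rho$, and $j^*=n$ otherwise. For $j\in S\in\pi$ with $j\le j^*$, consider the condition:

- **(E$_j$)** If $j=\min S$, then $j$ is a leader. Otherwise $j$ plays the pointer $a$ for which $\mu_a=\min S$.

This pointer is available, since $\mu_a<j\le j^*$ implies $a\le\rho-1$.

**Lemma 3:** *Let $\pi\ne\{N\}$. Further deletions, based on the lexicographic order of $(w^0,\dots,w^n)$, can leave exactly those strategies from Lemma 2 that satisfy (E$_j$) for all $j\le j^*$. At every remaining profile, the early players are $1,\dots,j^*$, and $w^0_S=\dots=w^n_S=0$ for all $S\in\pi$.*

**Proof:** Let $j\le j^*$, and suppose that (E$_1$), …, (E$_{j-1}$) have been imposed. The leaders below $j$ are then exactly the $\mu_a$ below $j$, so $j$ is early. Each follower below $j$ pays a member of its own coalition. Thus $w^0,\dots,w^{j-1}$ give every coalition zero at all remaining profiles. Let $S$ be the coalition of $j$.

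Suppose $j=\min S$. If $j$ follows, its list contains no member of $S$, so $w^j_S=-1$. Let $S$ instead have $j$ make a correct claim and have its former leader follow. This is still a remaining strategy, and it gives $w^j_S=0$. So it dominates.

Suppose $j\ne\min S$. The single leader of $S$ is $\min S$, so $j$ follows. The pointer in (E$_j$) gives $w^j_S=0$, and every other pointer gives $-1$. Switching to that pointer therefore dominates.

In both cases we can impose (E$_j$), which completes the induction. Finally, any $j>j^*$ is preceded by the leaders $\mu_1,\dots,\mu_\rho$. Such a player is not early, so $w^j=0$. ∎

## 4. Theorems on the Existence and Size of Implementations

**Theorem 1:** *Under each solution concept of Section 2.1, a partition function form game $(N,v)$ is implementable if and only if it is cohesive. Every cohesive game has a single implementation that works under all of these concepts, has $2n$ strategies per player, and makes $\Gamma_\pi$ dominance solvable for every $\pi\ne\{N\}$.*

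**Proof:** Suppose $\Gamma$ implements $(N,v)$. By (S1), $v(N)=\max_x u_N(x)$. For every $\pi$, the sum $\sum_{S\in\pi}v(S,\pi)$ is the expectation of $u_N$ at a solution of $\Gamma_\pi$. It is therefore at most $v(N)$.

For the converse, use Section 3 with $\rho=n$, $\ell=n-1$, $c_i(r)=r$, and one claim for each symbol. Each player has $(n-1)+1+n=2n$ strategies. Let $x^\pi$ be the profile in which each $\mu_a$ claims $|\pi|$ and the other members of its coalition play the pointer $a$.

These profiles are distinct. Each is settled, and all payments at $x^\pi$ stay within the coalitions of $\pi$, so (R2) holds. Condition (R1) was checked in Section 3. Since $j^*=n$ for every partition, Lemmas 2 and 3 give (R3). Lemma 1 completes the proof. ∎

We turn to the number of strategies. Identify the $n$-player partition function form games with $\mathbb R^E$, where $E$ is the number of embedded coalitions. The strictly fully superadditive games form an open subset, and it is non-empty because it contains $v(S,\pi)=|S|^2$.

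**Theorem 2:** *Fix a solution concept from Section 2.1, and let*
$$m<\frac{n^{-1/n}}{e}\left\lfloor\frac n{\ln n}\right\rfloor .$$
*The games that have an implementation with at most $m$ strategies per player form a set of Lebesgue measure zero in $\mathbb R^E$.*

**Proof:** Let $k=\lfloor n/\ln n\rfloor\le n$. Each of the $k^n$ maps $N\to\{1,\dots,k\}$ induces a partition, and each partition arises from at most $k!$ maps. Since $k!\le n^k\le e^n$,
$$E\ge|\Pi(N)|\ge (k/e)^n>n\,m^n .$$

Fix one of the finitely many choices of sizes $|X_i|\le m$. The payoffs $u$ are then a vector of at most $nm^n$ real numbers. For each of our solution concepts, the statement "$u$ implements $v$" is a first-order formula over the reals. By the Tarski–Seidenberg theorem, it defines a semialgebraic set.

Each $u$ implements at most one $v$, so this set is the graph of a semialgebraic map. The image of such a map is semialgebraic and has dimension at most that of its domain (Bochnak, Coste and Roy, 1998, Sections 2.2 and 2.8). Here the image has dimension less than $E$, so it has measure zero. ∎

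**Theorem 3:** *As $n\to\infty$, every cohesive $n$-player game has an implementation with at most*
$$\left(1+O\!\left(\frac{\ln\ln n}{\ln n}\right)\right)\frac{n}{e\ln n}$$
*strategies per player, where the implied constant is absolute. It works under all solution concepts of Section 2.1, and $\Gamma_\pi$ is dominance solvable for every $\pi\ne\{N\}$. Consequently, under each of these concepts, the least number of strategies per player that suffices for all cohesive games is $(1+o(1))\,n/(e\ln n)$.*

The last sentence follows from the first part and Theorem 2. For the first part, we shorten the followers' lists. Each leader announces a rough description of its coalition, and a follower chooses only among the leaders whose descriptions include it. The first $\rho$ leaders act as referees. Their reports cancel the incentives for accurate descriptions at the solution.

Take $n$ large, and set
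$$L=\ln n,\qquad \rho=\lfloor n/L^2\rfloor,\qquad q=\lceil 6n/\rho\rceil,\qquad K=\lceil L^5\rceil,$$
$$M=\lceil n/K\rceil,\qquad \delta=L^{-2},\qquad\lambda=\frac1{e(L-24\ln L)} .$$
Divide $N$ into groups $I_1,\dots,I_K$, each of size at most $M$. For a coalition $S$, let $A(S)=\{b: S\cap I_b\ne\emptyset\}$. For a weight vector $\omega$, write $\omega(C)=\sum_{b\in C}\omega_b$. The next three lemmas are proved in the appendices.

**Lemma 4:** *There are symbols satisfying (1) with $c_i(r)=r$ for $r\le\rho$ and $c_i(r)\in\{\rho+1,\dots,\rho+q\}$ for $r>\rho$.*

**Lemma 5:** *There is a family $\mathcal F$ of subsets of $\{1,\dots,K\}$, with $2\le|\mathcal F|=O(n/L^{10})$, that has the following property. For every non-empty $A\subseteq\{1,\dots,K\}$ and every $\omega\in\mathbb R^K_+$, some $C\in\mathcal F$ satisfies*
$$A\subseteq C\qquad\text{and}\qquad \omega(C\setminus A)\le(\lambda|A|+\delta)\sum_b\omega_b .$$

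Call the members of $\mathcal F$ *covers*. A cover $C$ *reaches* player $j$ if $j\in I_b$ for some $b\in C$. A *table* is an array $z=(z_{t,C})$ with entries in $\{0,\dots,n\}$, rows $t=1,\dots,K$ and columns $C\in\mathcal F$. Given a table, define
$$\omega^t_b=\exp\Big(\frac\delta M\sum_{t'<t}\ \sum_{C\ni b}z_{t',C}\Big). \tag{3}$$
Order the covers by increasing $\omega^t(C)$, breaking ties in a fixed way. Let $\operatorname{rank}_t(C,z)\in\{1,\dots,|\mathcal F|\}$ be the position of $C$. It depends only on the rows before $t$.

Now let $|\pi|>\rho$. Call $S\in\pi$ *late* if $\min S>\mu_\rho$, and let *batch* $t$ consist of the late coalitions with $\min S\in I_t$. We assign covers and fill in a table for $t=1,\dots,K$ in turn. Each $S$ in batch $t$ is *assigned* the cover of least $\operatorname{rank}_t$ among those containing $A(S)$. The entry $z_{t,C}$ is then the number of coalitions in batch $t$ that were assigned $C$.

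**Lemma 6:** *Each $b\in\{1,\dots,K\}$ belongs to the assigned covers of at most*
$$\ell_0=e^{2\delta}(\lambda+\delta)n+M\big(1+\delta^{-1}\ln K\big)$$
*late coalitions.*

**Proof of Theorem 3:** By Lemma 1, it suffices to build a revealing system of the stated size.

*Strategies.* Use Section 3 with the symbols of Lemma 4 and $\ell=\rho+\lceil\ell_0\rceil$. There is one claim for each symbol in $\{1,\dots,\rho\}$. For each symbol $c>\rho$, there is one claim $(c,C)$ for each $C\in\mathcal F$. The number of strategies per player is
$$\ell+1+\rho+q|\mathcal F|=\lambda n+O(n/L^2),$$
which is the required bound. We add two layers to $w^0,\dots,w^n$.

*The layer $w^{n+1}$.* This layer is zero unless $x$ is settled and has more than $\rho$ leaders. At such a profile every leader names a cover. Call the first $\rho$ leaders *referees*.

The *record* of $x$ is $Z(x)=(z_0,z)$. Here $z_0$ is the sum of the indices of all leaders, and $z_{t,C}$ counts the non-referee leaders in $I_t$ who name $C$. Let $\mathcal Z$ be the set of all pairs consisting of an integer in $\{0,\dots,n^2\}$ and a table. For large $n$,
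$$\log_2|\mathcal Z|=O(K|\mathcal F|L)=O(n/L^4)\le\rho .$$
We can therefore fix an injection $\operatorname{enc}:\mathcal Z\to\mathcal F^\rho$ and a left inverse $\operatorname{dec}:\mathcal F^\rho\to\mathcal Z$.

The referees' covers, taken in order, form a word in $\mathcal F^\rho$. Let $\hat Z(x)$ be its image under $\operatorname{dec}$. The $a$-th referee is *wrong* if its cover differs from the $a$-th letter of $\operatorname{enc}(Z(x))$. Note that $Z(x)$ does not depend on the referees' covers.

For $Z=(z_0,z)\in\mathcal Z$ and $j\in N$, put $H^0_j(Z)=z_0$ and
$$H^t_j(Z)=\sum_{C\in\mathcal F}z_{t,C}\Big(\operatorname{rank}_t(C,z)+n|\mathcal F|\cdot\mathbf 1(C\text{ does not reach }j)\Big),\qquad 1\le t\le K.$$
Let $G_j=-\sum_{t=0}^K\varepsilon^tH^t_j$. Since $\mathcal Z$ is finite, we can choose $\varepsilon>0$ so that, for every $S$, a lexicographic decrease in $(H^0_S,\dots,H^K_S)$ strictly increases $G_S$. Choose
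$$D>\max_{Z,Z'\in\mathcal Z}\sum_{j\in N}|G_j(Z)-G_j(Z')|,$$
and set
$$w^{n+1}_j(x)=G_j(Z(x))-G_j(\hat Z(x))-D\cdot\mathbf 1(j\text{ is a wrong referee}). \tag{4}$$
If no referee is wrong, then $\hat Z=Z$ and the layer vanishes. Otherwise its total is negative. Thus (R1) holds.

*The layer $w^{n+2}$.* This layer is zero at profiles that are not settled. At a settled profile, each follower $j$ who is not early pays along the following list: the first $\rho$ leaders, and then the other leaders whose covers reach $j$, all in increasing order. Again (R1) holds.

*Deletions.* Fix $\pi\ne\{N\}$ and apply Lemmas 2 and 3. If $|\pi|<\rho$, a single profile remains. If $|\pi|=\rho$, the leaders and their claims are determined and $w^{n+1}=0$, so we go directly to Step 4.

Suppose then that $|\pi|>\rho$. The referees are $\mu_1,\dots,\mu_\rho$. Every replacement below stays among the strategies left by Lemma 3, so the layers $w^0,\dots,w^n$ continue to give each coalition zero. A late coalition $S$ contains no referee and cannot affect $\hat Z$. By (4), its choice affects $w^{n+1}_S$ only through $G_S(Z(x))$.

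*Step 1: Leaders of late coalitions.* Suppose the leader of a late coalition $S$ is not $\min S$. Let $\min S$ make a correct claim instead, and let the former leader follow. This lowers $H^0_S=|S|z_0$, so it dominates. After these deletions, every coalition is led by its smallest member.

*Step 2: Covers of late coalitions.* Take $t=1,\dots,K$ in turn, and suppose that the earlier batches name their assigned covers. Then $\operatorname{rank}_t$ is fixed and agrees with the ranking used in the assignment.

The cover $C$ named by a coalition $S$ in batch $t$ does not affect $H^0_S,\dots,H^{t-1}_S$. It enters $H^t_S$ only through the summand
$$|S|\operatorname{rank}_t(C,z)+n|\mathcal F|\cdot\big|\{j\in S: C\text{ does not reach }j\}\big| .$$
This summand is at most $n|\mathcal F|$ if $A(S)\subseteq C$, and it exceeds $n|\mathcal F|$ otherwise. Its unique minimizer is therefore the assigned cover. Delete all other covers for $S$.

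*Step 3: Referees.* The record $Z(x)$ is now the same at all remaining profiles. When a wrong referee switches to the right letter, its coalition $S$ saves $D$, while $G_S(\hat Z)$ changes by less than $D$. Delete the wrong letters. All leaders' strategies are now determined, and $w^{n+1}=0$.

*Step 4: Remaining pointers.* Let $j>j^*$ be a follower in $S$. Its list is now fixed and has at most $\ell$ entries, by Lemma 6. The list contains $\min S$, because either $\min S$ is among the first $\rho$ leaders or its cover contains $A(S)$. It contains no other member of $S$.

The pointer of $j$ affects only $w^{n+2}$. Pointing to $\min S$ gives $S$ one unit more in that layer than any other pointer does. Delete the other pointers.

*Conclusion.* A single profile remains, and we call it $x^\pi$. Let $x^{\{N\}}$ be the profile in which player 1 claims 1 and all other players use the pointer 1. For every $\pi$, the profile $x^\pi$ is settled, $w^{n+1}(x^\pi)=0$, and each follower pays the leader of its own coalition. This gives (R2). It also shows that $\pi$ can be read off from the payments at $x^\pi$, so the profiles are distinct. The deletions establish (R3). ∎

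## 5. Discussion of the Role of Superadditivity

Superadditivity is usually defended on the ground that a merged coalition can repeat what its parts did before. That argument holds the outsiders' actions fixed, whereas in equilibrium the outsiders may respond to the merger. It is valid when dominant strategies rule out such responses.

**Proposition 1:** *Suppose $\Gamma$ implements $(N,v)$ under Nash equilibrium, and every coalition $S$ has a strategy $x^*_S$ that is a best reply to all profiles of the outsiders. Then $v$ is fully superadditive.*

**Proof:** For every $\pi$, the profile $(x^*_T)_{T\in\pi}$ is an equilibrium of $\Gamma_\pi$, so it pays the worths. Let $S$ be the union of $\mathcal P\subseteq\pi$. Against $(x^*_T)_{T\in\pi\setminus\mathcal P}$, the strategy $x^*_S$ gives $S$ at least as much as $(x^*_T)_{T\in\mathcal P}$ does. This is the required inequality. ∎

Theorem 1 also identifies the characteristic functions that arise under the two usual conventions about outsiders (Hart and Kurz, 1983; Chander and Tulkens, 1997). Given $v$, set $v^\gamma(N)=v^\delta(N)=v(N)$. For non-empty $S\ne N$, set
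$$v^\gamma(S)=v(S,\{S\}\cup[N\setminus S]),\qquad v^\delta(S)=v(S,\{S,N\setminus S\}).$$

**Proposition 2:** *A characteristic function $f$ equals $v^\gamma$ for some implementable $v$ if and only if $\sum_i f(\{i\})\le f(N)$. It equals $v^\delta$ for some implementable $v$ if and only if $f(S)+f(N\setminus S)\le f(N)$ for all non-empty $S\ne N$.*

**Proof:** In each case, the stated inequalities are the cohesiveness conditions for the partitions whose worths are all prescribed by $f$. Every other partition has a worth that $f$ leaves free. That worth can be set low enough to satisfy the partition's cohesiveness condition. Now apply Theorem 1. ∎

Results on the non-emptiness of the $\gamma$-core or $\delta$-core must therefore rest on features of the particular model, such as the form of demand or costs. The existence of an equilibrium foundation supplies only the inequalities above.

## 6. Conclusion

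Under Nash equilibrium, trembling hand perfection, correlated equilibrium and rationalizability, efficiency of the grand coalition is the only restriction that a non-cooperative foundation places on a partition function. The number of strategies per player needed for such a foundation is, in the worst case, asymptotic to $n/(e\ln n)$.

The constructions use large payoffs away from the solution, and Theorem 3 improves on the bound $2n$ only for large $n$. We have not determined how small those payoffs can be made, or the exact number of strategies needed for a given $n$.

## Appendix A: Proofs of Lemmas 4 and 5

**Proof of Lemma 4:** For $r>\rho$, choose the symbols $c_i(r)$ independently and uniformly from $\{\rho+1,\dots,\rho+q\}$. For distinct $r,r'>\rho$, the probability that $c_i(r)=c_i(r')$ for at least $\rho$ players is at most
$$\binom n\rho q^{-\rho}\le\Big(\frac{en}{\rho q}\Big)^\rho\le2^{-\rho}.$$
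Since $n^22^{-\rho}<1$ for large $n$, some choice gives fewer than $\rho$ agreements for every such pair. Condition (1) then holds for $r,r'>\rho$, because $|U|=r'-1\ge\rho$. If $r\neq r'$ and $\min(r,r')\le\rho$, the two symbols differ for every player. ∎

**Proof of Lemma 5:** We use a random covering argument. Put $\emptyset$ and $\{1,\dots,K\}$ in $\mathcal F$. The latter serves every $A$ with $\lambda|A|\ge1$.

Let $J_0=\lceil K/\delta^2\rceil$ and $J=\lceil 8J_0n/L^{24}\rceil$. For each $s\in\{1,\dots,K\}$ with $\lambda s<1$, add $J$ independent random sets, each containing every element independently with probability $\lambda s$. Then $|\mathcal F|\le2+KJ=O(n/L^{10})$.

Fix $A$ with $|A|=s$ and $\lambda s<1$. The function $s\mapsto s\ln(\lambda s)$ has minimum value $-1/(e\lambda)$. Each set drawn for $s$ therefore contains $A$ with probability
$$(\lambda s)^s\ge e^{-1/(e\lambda)}=L^{24}/n .$$
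The expected number of these sets that contain $A$ is at least $8J_0$. By the Chernoff bound, the probability that fewer than $J_0$ do so is at most $e^{-J_0}\le e^{-2K}$.

Condition on which of the sets contain $A$, suppose that there are at least $J_0$, and take the first $J_0$. Each $b\notin A$ lies in these sets independently with probability $\lambda s$. By Hoeffding's inequality, the fraction containing $b$ exceeds $\lambda s+\delta$ with probability at most $e^{-2J_0\delta^2}\le e^{-2K}$.

The total failure probability over all $A$ and $b$ is at most $2^K(K+1)e^{-2K}<1$. Fix an outcome with no failure. For any $A$ and $\omega$, the average of $\omega(C\setminus A)$ over the $J_0$ chosen sets is at most $(\lambda s+\delta)\sum_b\omega_b$. One of those sets satisfies the required bound. ∎

## Appendix B: Proof of Lemma 6

We use the exponential potential familiar from multiplicative weights (see Arora, Hazan and Kale, 2012). Let $C_S$ be the cover assigned to $S$. Let $F^t_b$ count the coalitions $S$ in batches $1,\dots,t$ with $b\in C_S\setminus A(S)$.

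At most $M$ coalitions meet $I_b$. So the number of coalitions in those batches with $b\in C_S$ lies between $F^t_b$ and $F^t_b+M$. Put $\varphi^t_b=\exp(\delta F^t_b/M)$ and $\Phi^t=\sum_b\varphi^t_b$, so that $\Phi^0=K$. By (3),
$$\varphi^{t-1}_b\le\omega^t_b\le e^\delta\varphi^{t-1}_b .$$

Let $S$ belong to batch $t$. Its cover minimizes $\omega^t(C)$, and hence $\omega^t(C\setminus A(S))$, among the covers containing $A(S)$. Since $1\le|A(S)|\le|S|$, Lemma 5 gives
$$\varphi^{t-1}(C_S\setminus A(S))\le\omega^t(C_S\setminus A(S))\le e^\delta(\lambda+\delta)|S|\,\Phi^{t-1}. \tag{5}$$

Batch $t$ has at most $M$ coalitions, so $\Delta_b=F^t_b-F^{t-1}_b$ lies in $[0,M]$. By convexity,
$$e^{\delta\Delta_b/M}\le1+(e^\delta-1)\Delta_b/M\le1+\delta e^\delta\Delta_b/M .$$
Let $n_t$ be the total size of the coalitions in batch $t$. The sum of the left side of (5) over that batch is $\sum_b\varphi^{t-1}_b\Delta_b$. Hence
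$$\Phi^t\le\Phi^{t-1}+\frac{\delta e^\delta}M\sum_b\varphi^{t-1}_b\Delta_b\le\Phi^{t-1}\Big(1+\frac\delta M\,e^{2\delta}(\lambda+\delta)n_t\Big).$$
Since $\sum_tn_t\le n$, it follows that
$$\exp(\delta F^K_b/M)\le\Phi^K\le K\exp\Big(\frac\delta M\,e^{2\delta}(\lambda+\delta)n\Big).$$
Thus $F^K_b\le e^{2\delta}(\lambda+\delta)n+M\delta^{-1}\ln K$. Adding the at most $M$ coalitions that meet $I_b$ gives $\ell_0$. ∎
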